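# Sharp worst-case dimension exponents for unpenalized spline estimation in Cox models with time-varying coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unpenalized partial likelihood estimator of $p$ time-varying Cox coefficients, based on splines of a fixed order $m\ge2$ with $K$ equal knot intervals. We use the model class of Honda and Härdle. The covariates are bounded, well conditioned and possibly time-dependent, and the sup norms of the coefficients and of their second derivatives have a bounded sum. For $p\asymp n^a$ and $K\asymp n^b$ with $a,b>0$ and $a+b<1$, we show that the worst-case $L_2$ error is, up to factors $n^{\epsilon}$,

$$
(pK/n)^{1/2}+K^{-2}+\min\{p\eta^3,\ (pK)^{1/2}\eta^2\},\qquad \eta=pK/n+K^{-2}.
$$

When $K\asymp n^{1/5}$, the rate given by the first two terms was known for $a<3/10$. It holds for $a<4/7$ and can fail for $a>4/7$. With the same $K$, the estimator is consistent for $a<3/5$ and can diverge for $a>3/5$. The lower bound uses time-dependent covariates adapted to the knots, for which continuity at the knots concentrates the bias of many intervals in a few. For $K\asymp n^{1/5}$ and $3/5<a<16/25$, discontinuous piecewise polynomials are consistent throughout the class while splines are not.

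*Keywords:* Cox regression model, B-splines, diverging dimension, time-dependent covariates, $L_2$ convergence rate, lower bound

## 1. Introduction

Time-varying effects in the Cox model are often estimated by expanding each coefficient in B-splines and maximizing the partial likelihood. Huang and Stone [9] and Huang et al. [8] developed the $L_2$ theory of spline estimation for event times with a fixed number of covariates. Honda and Härdle [5] let the number $p$ of covariates grow. Their Theorem 1 gives the rate $(pK/n)^{1/2}+K^{-2}$ for the unpenalized estimator, which then supplies the starting value for their group SCAD procedure and the weights for their adaptive group Lasso.

The proof in [5] converts an $L_2$ bound into a sup norm bound. This requires their Assumption RA, which for equispaced splines means $p=o(K^3)$ and $(pK)^2=o(n)$. For $K\asymp n^{1/5}$ it allows $p=o(n^{3/10})$. The authors regard this as restrictive and expect a larger $p$ to require much stronger assumptions on the model and covariates.

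Later results for larger dimensions use additional structure. Honda and Yabe [6] treat sparse models by the group Lasso. Zhang et al. [16] analyze constant coefficients with Gaussian covariates and $p$ proportional to $n$. For M-estimators with self-concordant losses, Ostrovskii and Bach [10] reduce the sufficient sample size from quadratic to nearly linear in the dimension under sub-Gaussian conditions, which the assumptions of [5] do not imply. To our knowledge, neither a wider range nor a matching lower bound was known for the unpenalized estimator under the assumptions of [5].

We keep those model assumptions, drop Assumption RA, and find the exponent of the worst-case error for equispaced splines whenever $p\asymp n^a$, $K\asymp n^b$, $a,b>0$ and $a+b<1$. Table 1 lists some consequences.

Table 1: Upper limits for the exponent $a$

| Knots | Property throughout the model class | From [5] | Sharp |
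|---|---|---|---|
| $K\asymp n^{1/5}$ | rate $p^{1/2}n^{-2/5}$ | $3/10$ | $4/7$ |
| $K\asymp n^{1/5}$ | consistency | $3/10$ | $3/5$ |
| $K\asymp(n/p)^{1/5}$ | rate $(p/n)^{2/5}$ | $3/8$ | $4/9$ |
| best $b\in(0,1-a)$ | consistency | $3/8$ | $7/10$ |

Overfitting bias of likelihood estimators in high dimensions is well known; see Sur and Candès [12] and [16]. The new effect here is that a spline fit can carry bias across polynomially many knot intervals and amplify it. Least squares splines, in contrast, behave locally (Huang [7]). For M-estimation with a fixed number of regressors, Cattaneo et al. [1] obtain weaker sufficient conditions for piecewise polynomials than for splines. In our setting we prove that the two estimators really differ.

Section 2 sets up the model and Section 3 states the main results. Section 4 constructs the example for the lower bound. The theorems are derived from several lemmas and propositions in Section 5. Section 6 treats piecewise polynomials, and Section 7 contains the remaining proofs.

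We write $C$ and $c$ for positive constants that do not depend on $n$. The symbols $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{L_2}$ denote the Euclidean, operator and $L_2[0,1]$ norms. Integrals without limits are over $[0,1]$.

## 2. Assumptions and estimators

We observe $n$ i.i.d. subjects on $[0,1]$. Subject $i$ has a possibly censored time $Y_i$, a failure indicator $\Delta_i$ and a covariate process $X_i(t)\in\mathbb R^p$. Put $N_i(t)=\Delta_i\mathbf I(Y_i\le t)$, $Z_i(t)=\mathbf I(Y_i\ge t)$ and $\bar N=n^{-1}\sum_iN_i$. The following are Assumptions A1–3, X, M and G of [5].

**Assumption A.** For some filtration, all $Z_i$ and $X_i$ are predictable and

$$
M_i(t)=N_i(t)-\int_0^tZ_i(s)\exp\{g_0(s)^\top X_i(s)\}\lambda_0(s)\,ds
$$

are martingales.

**Assumption X.** The coordinates of $X(t)$ are bounded by $C_0$. The eigenvalues of $\mathrm{Var}\{X(t)\}$ and $\mathsf E\{X(t)X(t)^\top\}$ lie in $[1/C_0,C_0]$ for all $t$.

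**Assumption M.** For all $t$, $\mathsf E\{Z(t)\mid X(t)\}\ge1/C_0$ and $1/C_0\le\lambda_0(t)\le C_0$.

**Assumption G.** Each $g_{0j}$ is in $C^2[0,1]$, and $\sum_{j=1}^p(\sup|g_{0j}|+\sup|g_{0j}''|)\le C_0$.

As in [5], the model may depend on $n$. We call a sequence of models *admissible* if these assumptions hold with $C_0$ independent of $n$.

Fix $m\ge2$ and divide $[0,1]$ into equal intervals $I_1,\dots,I_K$. Let $B_1,\dots,B_{K+m-1}$ be the B-splines of order $m$ for the knots $K^{-1}\mathbb Z$, restricted to $[0,1]$. They are continuous, nonnegative and sum to one. Those not vanishing on $I_k$ are $B_k,\dots,B_{k+m-1}$. After $I_k$ is rescaled to unit length, they form a fixed basis of the polynomials of degree less than $m$. Hence, for vectors $\beta_l$ of any dimension,

$$
\sup_{I_k}\Big|\sum_l\beta_lB_l\Big|\asymp\max\{|\beta_l|:B_l\not\equiv0\text{ on }I_k\}. \tag{1}
$$

Let $\mathbf G=\{\sum_l\beta_lB_l:\beta_l\in\mathbb R^p\}$. The estimator $\tilde g$ maximizes over $\mathbf G$ the log partial likelihood

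$$
l_p(g)=\frac1n\sum_i\int g^\top X_i\,dN_i-\int\log\Big\{\frac1n\sum_jZ_j\exp(g^\top X_j)\Big\}d\bar N .
$$

Throughout we suppose that

$$
p\asymp n^a,\qquad K\asymp n^b,\qquad a>0,\quad b>0,\quad a+b<1. \tag{2}
$$

We put $\delta=pK/n$, $\rho=K^{-2}$, $\eta=\delta+\rho$, and

$$
r_n=\delta^{1/2}+\rho,\qquad R_n=\min\{p\eta^3,\ (pK)^{1/2}\eta^2\}.
$$

Here $r_n$ is the rate in Theorem 1 of [5].

## 3. Main theorems

**Theorem 1.** *Suppose that (2) holds and the models are admissible. Then $l_p$ has a unique maximizer $\tilde g$ over $\mathbf G$ with probability tending to 1. For every $\epsilon>0$,*

$$
\|\tilde g-g_0\|_{L_2}=\mathcal O_p(r_n+n^\epsilon R_n).
$$

The exponent cannot be improved for any $a$, $b$ or $m$.

**Theorem 2.** *Suppose that (2) holds. For every $\epsilon>0$ there is an admissible sequence of models, depending on the spline space, such that*

$$
\mathsf P\{\|\tilde g-g_0\|_{L_2}\ge n^{-\epsilon}(r_n+R_n)\}\to1 .
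$$

*In these models $C_0$ depends only on $m$, $\lambda_0=1$, censoring occurs only at time 1, and only one coefficient is nonzero. The covariate paths are continuous and determined at time 0.*

We say that *the rate holds* if the error is $\mathcal O_p(r_n)$ for every admissible sequence. We say that *the rate fails* if the error divided by $r_n$ tends to infinity in probability for some admissible sequence. We say that $\tilde g$ *can diverge* if the error itself tends to infinity in probability for some admissible sequence.

**Corollary 1.** *Suppose that (2) holds.*

(i) *Let $b=1/5$. The rate holds if $a<4/7$ and fails if $a>4/7$. The estimator is $L_2$ consistent for every admissible sequence if $a<3/5$, and it can diverge if $a>3/5$.*

(ii) *Let $b=(1-a)/5$, which minimizes the order of $r_n$. The rate holds if $a<4/9$ and fails if $a>4/9$.*

(iii) *If $a<7/10$ and $b=1/10$, the estimator is $L_2$ consistent for every admissible sequence. If $a>7/10$, it can diverge for each $b\in(0,1-a)$.*

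**Remark 1.** Suppose that $\lambda_n/r_n\to\infty$ and $\min\{\|g_{0j}\|_{L_2}:g_{0j}\ne0\}/\lambda_n\to\infty$, as in Assumption P(ii) of [5]. Whenever the rate holds, $\{j:\|\tilde g_j\|_{L_2}>\lambda_n\}$ is the set of relevant covariates with probability tending to 1. For $b=1/5$ this covers all $a<4/7$.

**Remark 2.** Theorem 2 concerns the unpenalized estimator and is not a minimax bound. We do not determine the ranges for penalized estimators, and we leave boundary cases such as $a=4/7$ open. The covariates that produce the term $R_n$ vary on the time scale $1/K$, as the assumptions of [5] permit. Theorem 1 applies to time-independent covariates, but we do not claim that it is sharp for them.

## 4. An example

**The coefficients.** Fix a smooth nonzero function $\gamma$ of period 1 such that $|\gamma|\le1$ and $\int\gamma(x)x^jdx=0$ for $0\le j<m$. A multiple of the $m$th derivative of a bump function on $(0,1)$, extended periodically, will do. Write $\gamma_K(t)=\gamma(Kt)$. Take $\lambda_0=1$, censor at time 1, and let

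$$
g_0=(\rho\gamma_K,0,\dots,0)^\top .
$$

Assumption G holds. Since $g_0$ is orthogonal to $\mathbf G$,

$$
\|\tilde g-g_0\|_{L_2}^2=\|\tilde g\|_{L_2}^2+\rho^2\|\gamma\|_{L_2}^2. \tag{3}
$$

**A spline with peaks.** Let $L\le K$ be a power of two. Write $e_j$ for standard basis vectors and define

$$
f_l=\max\{1,\ L\,2^{-\mathrm{dist}(l,L\mathbb Z)}\},\qquad f(t)=\sum_lf_lB_l(t)\,e_{1+(l\bmod m)}\in\mathbb R^m .
$$

Then $f_{l+1}/f_l\in\{1/2,1,2\}$, and $|f|\asymp f_k\ge1$ on the closure of $I_k$. Summing geometric series gives $\int|f|\,dt\le C$. We call $I_k$ a *peak* if $L$ divides $k$. On a peak $|f|\asymp L$, and the peaks have total length at most $1/L$. Let $P(t)$ be the orthogonal projection of $\mathbb R^m$ onto $f(t)^\perp$.

**The covariates.** Let $0<\theta\le1$ and $q=p-m-1$. Split vectors as $x=(x_1,x',x'')\in\mathbb R\times\mathbb R^q\times\mathbb R^m$. At time 0 each subject draws a uniform sign $\sigma$ and, independently, a type from Table 2.

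Table 2: Covariates before rotation

| Type | Probability | $X(t)$ |
|---|---|---|
| $0$ | $1/2$ | $(\sigma+\gamma_K,\ 0,\ \theta f/\lvert f\rvert^2)$ |
| $\mathrm G_j$, $j\le q$ | $1/(2p)$ each | $(0,\ \sigma\sqrt p\,e_j,\ 0)$ |
| $\mathrm S_j$, $j\le m$ | $1/(2p)$ each | $(0,\ 0,\ \sigma\sqrt p\,Pe_j)$ |
| $\mathrm F$ | $1/(2p)$ | $(0,\ 0,\ -\sqrt p\,f/\lvert f\rvert)$ |

Clearly $\mathsf E(X^\top x)^2\le C|x|^2$. The mean of the variance of $X^\top x$ given the type is $(x_1^2+|x'|^2+|Px''|^2)/2$. Comparing type F with the types $\mathrm G_j$ and $\mathrm S_j$ shows that the variance of the conditional mean is at least $(f^\top x'')^2/(8|f|^2)$. Hence $\mathrm{Var}(X^\top x)\ge|x|^2/8$.

The last $p-1$ coordinates have $\ell_1$ norm at most $C\sqrt p$. We multiply them by the orthogonal discrete cosine matrix, whose entries are bounded by $\{2/(p-1)\}^{1/2}$. All coordinates are then bounded, so Assumption X holds. The hazards are at most $e^2$, so Assumption M holds, and the model is admissible.

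The rotation preserves $\mathbf G$, $g_0$ and all inner products. We may therefore compute in the coordinates of Table 2.

**The idea.** This paragraph is only a guide to the proof. Subjects of type 0 fail more often than the linearized fit predicts, by an amount of order $\eta$. Their fitted risk can be raised by adding $\chi f$ to the last block, and type F makes this cost only about $\chi/\sqrt p$. With a suitable $\theta$, the multiplier $\chi$ reaches about $\sqrt p\,\eta^2$. The types $\mathrm S_j$ keep the last block within about $p^{-1/2}$ of the line through $f(t)$. Continuity then lets $\chi$ change by only about $p^{-1/2}$ per interval. It thus persists over about $p\eta^2$ intervals and reaches the peaks, where it is multiplied by $L$.

## 5. Proofs of Theorems 1 and 2

We state five lemmas and three propositions, and then deduce the theorems. The auxiliary results are proved in Section 7.

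An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $\mathcal O(n^{-s})$ for every $s$. Following a convention from random matrix theory, we write $\xi\prec\alpha_n$ if $|\xi|\le n^{\epsilon'}\alpha_n$ w.o.p. for every $\epsilon'>0$. The probability bounds are uniform in deterministic parameters, so they survive unions of polynomially many events.

Let $\mathcal T$ be the set of observed failure times. To prove a bound at all $t\in\mathcal T$, we condition on subject $i$, put $t=Y_i$, and take a union over $i$. The other subjects remain i.i.d. under this conditioning.

We often omit the argument $t$. Put $\nu=\mathsf EN$ and

$$
w_j=\frac{Z_je^{g_0^\top X_j}}{\mathsf E(Ze^{g_0^\top X})},\qquad U_j=X_j-\mathsf E(wX),\qquad V=\mathsf E(wUU^\top).
$$

Then $dM_j=dN_j-w_jd\nu$ and $w_j\asymp Z_j$. The density of $\nu$ lies in $[c,C]$, and the coordinates of $U_j$ are bounded. The eigenvalues of $V$ lie in $[c,C]$, because $x^\top Vx=\min_\alpha\mathsf E\{w(X^\top x-\alpha)^2\}$ and $\mathsf E(w\mid X)\asymp1$.

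**Lemma 1.** (i) *Let $A(t)$ be a deterministic symmetric matrix of size at most $p$ with $\|A\|_{\rm op}\le C$. Then $\|K\int_{I_k}A\,d(\bar N-\nu)\|_{\rm op}\prec(K/n)^{1/2}$.*

(ii) *W.o.p., for all $k$ and all vector-valued polynomials $Q$ of degree at most $2m$,*

$$
K\int_{I_k}|Q|\,d\bar N\asymp\sup_{I_k}|Q|\asymp K\int_{I_k}|Q|\,dt .
$$

We measure the score with an $L_1$ norm on the risk set and its dual:

$$
\|x\|_t=\min_\alpha\frac1n\sum_jZ_j(t)|X_j(t)^\top x-\alpha|,\qquad\|y\|_t^*=\sup\{y^\top x:\|x\|_t\le1\}.
$$

**Lemma 2.** (i) *W.o.p., the following holds for all $t\in\mathcal T$ and $y\in\mathbb R^p$. We have $n^{-1}\sum_jZ_j(X_j^\top y)^2\le C|y|^2$. There are numbers $\omega_j$ with $\max_j|\omega_j|\le C\sqrt p\,|y|$ and $n^{-1}\sum_j\omega_j^2\le C|y|^2$ such that*

$$
y^\top x=\frac1n\sum_j\omega_jZ_j(X_j^\top x-\alpha)\quad\text{for all }x\text{ and }\alpha. \tag{4}
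$$

*In particular, $\|\cdot\|_t$ is a norm, $\|y\|_t\le C|y|$, and $\|y\|_t^*\le C\sqrt p\,|y|$.*

(ii) *Condition on a failing subject $i$ and put $t=Y_i$. Let the random vector $y$ be independent of a fixed set of at least $n/4$ other subjects. If $x^\top y\prec\alpha_n$ for deterministic unit vectors $x$, then $\|y\|_t^*\prec\sqrt p\,\alpha_n$.*

Next we define the linear term of the estimator. Put $\langle v,z\rangle=\int v^\top Vz\,d\nu$. Let $\xi_i\in\mathbf G$ satisfy $\langle\xi_i,z\rangle=\int U_i^\top z\,dM_i$ for all $z\in\mathbf G$, and let $h=n^{-1}\sum_i\xi_i$.

**Lemma 3.** *We have $\sup_t|\xi_i(t)|\le CK\sqrt p$. For a deterministic unit vector $x$ and a fixed set $\mathcal A$ of subjects,*

$$
\sup_t\Big|\frac1n\sum_{l\in\mathcal A}x^\top\xi_l(t)\Big|\prec(K/n)^{1/2}. \tag{5}
$$

*Moreover, $\sup_t|h(t)|\prec\delta^{1/2}$ and $\max_j\max_{t\in\mathcal T}|U_j^\top h|\prec\delta^{1/2}$. With probability tending to 1, $\|h\|_{L_2}^2\asymp\delta$.*

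By Assumption G and the standard spline approximation bound [11], there is a deterministic $g^\circ\in\mathbf G$ with $\sum_j\sup|g^\circ_j-g_{0j}|\le C\rho$. Fix any such $g^\circ$ and a sufficiently small $\epsilon>0$, and put

$$
g^*=g^\circ+h,\qquad\bar\eta=\rho+n^\epsilon(\delta+n^{-1/2}).
$$

Then $\bar\eta=\rho+o(\delta^{1/2})\to0$.

Let $\pi^g(t)$ be the distribution on subjects with weights proportional to $Z_j\exp(g^\top X_j)$. Write $\mathsf E_g$ for the mean under $\pi^g(t)$, and $\dot l_p(g)[z]$ for the derivative of $l_p$ in the direction $z$.

**Proposition 1.** *W.o.p., $n\pi_j^{g^*}\asymp Z_j$ for all $j$ and $t\in\mathcal T$, and*

$$
|\dot l_p(g^*)[z]|\le C_1\bar\eta\int\|z(t)\|_t\,d\bar N\quad\text{for all }z\in\mathbf G .
$$

For $x\in\mathbb R^p$ put $\Lambda=\log\mathsf E_{g^*}\exp(X^\top x)$ and $u_j=X_j^\top x-\Lambda$. With $\phi(u)=e^u-1-u$, define

$$
D_t(x)=\Lambda-\mathsf E_{g^*}(X^\top x)=\mathsf E_{g^*}\phi(u).
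$$

The function $D_t$ is convex and $D_t(0)=0$. We have the exact identity

$$
l_p(g^*+z)-l_p(g^*)=\dot l_p(g^*)[z]-\int D_t(z(t))\,d\bar N. \tag{6}
$$

**Lemma 4.** *W.o.p., for all $t\in\mathcal T$ and $x\in\mathbb R^p$, with $D=D_t(x)$,*

$$
\|x\|_t+\mathsf E_{g^*}|u|\le C(D^{1/2}+D),\qquad|x|+|\nabla D_t(x)|\le C(D^{1/2}+\sqrt p\,D).
$$

**Proposition 2.** *W.o.p., the maximizer $\tilde g$ exists and is unique, and $v=\tilde g-g^*$ satisfies $\int D_t(v(t))\,d\bar N\le C\bar\eta^2$.*

Put $\mathcal E_k=pK\int_{I_k}D_t(v(t))\,d\bar N$. Lemmas 1(ii) and 4 and the Cauchy–Schwarz inequality give

$$
\sup_{I_k}|v|+K\int_{I_k}|\nabla D_t(v(t))|\,d\bar N\le Cp^{-1/2}(\mathcal E_k^{1/2}+\mathcal E_k). \tag{7}
$$

The next result limits how much error one interval can collect from the others.

**Proposition 3.** *W.o.p., $\max_k\mathcal E_k\le C(1+p\bar\eta^2)^2$.*

The last lemma shows that a spline which follows the direction of $f$ cannot avoid the peaks.

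**Lemma 5.** *Let $f$ and $P$ be as in Section 4. On the event of Lemma 1(ii), every $z=\sum_l\beta_lB_l$ with $\beta_l\in\mathbb R^m$ satisfies*

$$
\int\frac{|f^\top z|}{|f|^2}\,d\bar N\le CL^{-1/2}\|z\|_{L_2}+CL\int|Pz|\,d\bar N .
$$

**Proof of Theorem 1.** Proposition 2 gives existence, uniqueness and $\sum_k\mathcal E_k\le CpK\bar\eta^2$. By (7),

$$
\|v\|_{L_2}^2\le\frac C{pK}\sum_k(\mathcal E_k+\mathcal E_k^2)\le C\bar\eta^2\big(1+\max_k\mathcal E_k\big). \tag{8}
$$

We bound the maximum both by the sum and by Proposition 3. This yields

$$
\|v\|_{L_2}\le C\bar\eta+C\min\{p\bar\eta^3,(pK)^{1/2}\bar\eta^2\}.
$$

If $\eta\ge n^{-1/2}$, then $\bar\eta\le2n^\epsilon\eta$. Otherwise $p\bar\eta^2\le1$ for small $\epsilon$ and large $n$. In both cases, w.o.p.,

$$
\|v\|_{L_2}\le C(\bar\eta+n^{3\epsilon}R_n). \tag{9}
$$

Since $\tilde g-g_0=(g^\circ-g_0)+h+v$ and $\epsilon$ is arbitrarily small, Lemma 3 completes the proof. ∎

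**Proof of Theorem 2.** We use $g_0$, $\lambda_0$ and the censoring of Section 4. We take $g^\circ=0$, so that $g^*=h$.

Each of $\rho$, $\delta^{1/2}$ and $R_n$ has the order of a power of $n$. In two cases it suffices to take independent signs as covariates. If $\rho$ has the largest exponent, possibly with ties, the claim follows from (3). If $\delta^{1/2}$ has the strictly largest exponent, it follows from (3), (9) and Lemma 3.

In the remaining case $R_n\ge cr_n$, and $p\eta^2\ge R_n/\eta$ grows as a positive power of $n$. In particular, $n^{-1/2}=o(\eta)$ and $1/p\le\eta^2$. We use the covariates of Section 4 with

$$
\theta=\frac{n^\epsilon}{\sqrt p\,\eta},\qquad L=\text{the largest power of two not exceeding }\min\{K,\ n^{-2\epsilon}p\eta^2\}.
$$

Choose $c_0>0$ with $K^{-1}+\delta^{1/2}\le n^{-2c_0}$ for large $n$. Take $\epsilon<\min\{c_0,a/4\}$ so small that $\theta\le1$. Then

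$$
n^{-c_0}\bar\eta+\bar\eta^2+1/p=o(\eta). \tag{10}
$$

Below, bounds at time $t$ hold uniformly over $\mathcal T$ with probability tending to 1.

Let $\zeta_i$ be the indicator of type 0, and define

$$
\Phi(g)=\frac1n\sum_i\int(\zeta_i-\mathsf E_g\zeta)\,dN_i .
$$

Call a pair of a type and a sign a *cell*. The hazard is $1+\mathcal O(\rho)$ for type 0 and exactly 1 for the other types. By Bernstein's inequality, the number at risk in a cell is $ne^{-t}$ times its probability, up to a relative error. This error is $\prec\rho+n^{-1/2}$ for type 0 and $\prec(p/n)^{1/2}$ otherwise.

By (5), every coordinate of $h$ is $\prec(K/n)^{1/2}$. Hence $X^\top h\prec(K/n)^{1/2}\le\delta^{1/2}\eta$ for type 0, and $X^\top h\prec\delta^{1/2}$ for the other types. It follows that

$$
\pi^h(\text{cell})=\mathsf P(\text{cell})\{1+\mathcal O(n^{-c_0})\}. \tag{11}
$$

*Step 1: $\Phi(h)\ge c\eta$.* In $\Phi(g_0)$ we may replace $dN_i$ by $dM_i$. Thus $\Phi(g_0)=\mathcal O_p(n^{-1/2})=o_p(\eta)$.

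Let $\mu_0(g)$ be the average of $\exp(X^\top g)$ over the subjects at risk of type 0, and $\mu_1(g)$ the average over the other subjects at risk. The log odds of $\mathsf E_g\zeta$ equal $\log\mu_0(g)-\log\mu_1(g)$ plus an $o(1)$ term that does not depend on $g$. The signs are asymptotically balanced, so

$$
\log\mu_0(g_0)=\rho\gamma_K^2+o(\rho),\qquad\log\mu_1(g_0)=0,\qquad\log\mu_0(h)=o(\eta).
$$

Consider the subjects at risk who are not of type 0. Opposite signs cancel except in type F, so their average of $X^\top h$ is

$$
\prec\delta^{1/2}\{(p/n)^{1/2}+1/p\}\le\delta K^{-1/2}+\eta^2 .
$$

This average is therefore $o(\eta)$. Their average of $(X^\top h)^2$ is $\{1+o(1)\}(|h|^2-h_1^2)$, and $h_1^2=o(\eta)$. Since $e^y\ge1+y+y^2/3$ near zero, we get $\log\mu_1(h)\ge c|h|^2-o(\eta)$.

Both log odds tend to zero, where the logistic function has slope $1/4$. Consequently,

$$
\mathsf E_{g_0}\zeta-\mathsf E_h\zeta\ge c(\rho\gamma_K^2+|h|^2)-o(\eta).
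$$

Integrating against $\bar N$ and using Lemmas 1 and 3 gives $\Phi(h)\ge c\eta$.

*Step 2: $\Phi(\tilde g)\le o_p(\eta)$.* Take the direction $z=(0,0,f)\in\mathbf G$. Then $X^\top z$ equals $\theta$ for type 0, equals $-\sqrt p\,|f|$ for type F, and vanishes otherwise. The score equation $\dot l_p(\tilde g)[z]=0$ reads

$$
\theta\Phi(\tilde g)=\frac{\sqrt p}n\sum_{i\text{ of type F}}\int|f|\,dN_i-\sqrt p\int|f|\,\pi^{\tilde g}(\mathrm F)\,d\bar N .
$$

The subtracted term is nonnegative. The first term has mean at most $p^{-1/2}\int|f|\,dt\le Cp^{-1/2}$. Hence $\Phi(\tilde g)\le\mathcal O_p(n^{-\epsilon}\eta)$.

*Step 3: the fit moves in the direction of $f$.* Let $u$, $\Lambda$ and $D$ correspond to $x=v(t)$. Put

$$
\psi=D^{1/2}+D,\qquad\chi=f^\top v''/|f|^2 .
$$

By Lemma 4 and Proposition 2, $\mathsf E_h|u|\le C\psi$ and $\int\psi\,d\bar N\le C\bar\eta$.

In each type $\mathrm G_j$ the two values of $u$ average to $-\Lambda$. In type 0 they differ by $2v_1$. So (11) gives

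$$
|\Lambda|+|v_1|\le C\psi. \tag{12}
$$

Since $\pi_j^{\tilde g}=\pi_j^he^{u_j}$,

$$
\mathsf E_{\tilde g}\zeta-\mathsf E_h\zeta=\mathsf E_h[(\zeta-\mathsf E_h\zeta)\{u+\phi(u)\}]\le\mathsf E_h\{(\zeta-\mathsf E_h\zeta)u\}+D .
$$

By (11), replacing $\pi^h$ by the cell probabilities and $\mathsf E_h\zeta$ by $1/2$ costs at most $Cn^{-c_0}\psi$. After this replacement, $\Lambda$ and the terms odd in $\sigma$ cancel. What remains is

$$
\frac14(\gamma_Kv_1+\theta\chi)-\frac{u_{\rm F}+\Lambda}{4p},
$$

where $u_{\rm F}$ is the value of $u$ for type F. We have $|u_{\rm F}|\le1+\phi(u_{\rm F})\le1+CpD$. So the last fraction is at most $C(1+\psi)/p+CD$ in absolute value.

It remains to control $\int\gamma_Kv_1\,d\bar N$. The density of $\nu$ is $e^{-t}\{1+\mathcal O(\rho)\}$, which is constant on $I_k$ up to $\mathcal O(1/K)$. The orthogonality of $\gamma$ and Lemma 1(i) give $|K\int_{I_k}\gamma_KB_l\,d\bar N|\le Cn^{-c_0}$ for all $k$ and $l$. By (1), Lemma 1(ii) and (12),

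$$
\Big|\int\gamma_Kv_1\,d\bar N\Big|\le Cn^{-c_0}\int|v_1|\,d\bar N\le Cn^{-c_0}\bar\eta .
$$

Collecting these bounds and using (10), we obtain

$$
\Phi(h)-\Phi(\tilde g)=\int(\mathsf E_{\tilde g}\zeta-\mathsf E_h\zeta)\,d\bar N\le\frac\theta4\int|\chi|\,d\bar N+o(\eta).
$$

Steps 1 and 2 now imply

$$
\int|\chi|\,d\bar N\ge c\eta/\theta=cn^{-\epsilon}\sqrt p\,\eta^2. \tag{13}
$$

*Step 4: amplification at the peaks.* Every cell satisfies $\pi^h(\text{cell})e^u\le1$. Applying this to both signs of type $\mathrm S_j$ gives $\sqrt p\,|(Pv'')_j|\le\Lambda+\log(Cp)$. By (12),

$$
L\int|Pv''|\,d\bar N\le CLp^{-1/2}\log n\le Cn^{-2\epsilon}\sqrt p\,\eta^2\log n .
$$

This is negligible compared with (13). Lemma 5 with $z=v''$ therefore gives

$$
\|v''\|_{L_2}\ge cn^{-\epsilon}(pL)^{1/2}\eta^2\ge cn^{-2\epsilon}R_n .
$$

Finally, $\|h''\|_{L_2}\prec(\delta/p)^{1/2}\le Cp^{-1/2}R_n$, which is negligible because $\epsilon<a/4$. Thus $\|\tilde g-g_0\|_{L_2}\ge\|v''+h''\|_{L_2}\ge cn^{-2\epsilon}R_n$. As $\epsilon$ is arbitrarily small, the theorem follows. ∎

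**Proof of Corollary 1.** By Theorems 1 and 2, it suffices to compare exponents.

(i) Here $r_n\asymp n^{a/2-2/5}$. For $a\le2/5$ we have $R_n\le Cn^{a-6/5}$. For $a\ge2/5$ the exponent of $R_n$ is $\min\{4(a-3/5),\,(5/2)(a-3/5)\}$. It crosses $a/2-2/5$ at $a=4/7$ and crosses zero at $a=3/5$.

(ii) Here $r_n\asymp\eta\asymp\rho$. Thus $R_n/r_n\asymp\min\{p\rho^2,(Kp\rho^2)^{1/2}\}$, where $p\rho^2\asymp n^{(9a-4)/5}$.

(iii) The exponent of $(pK)^{1/2}\eta^2$ is $\max\{(a-7b)/2,\ 5(a+b)/2-2\}$. It is negative when $a<7/10$ and $b=1/10$, and positive for every $b$ when $a>7/10$. In the latter case $p\eta^3\ge p\delta^2\rho=p^3/n^2$ also has a positive exponent. ∎

## 6. Piecewise polynomials

We now remove the continuity constraints. Let $\check g$ maximize $l_p$ over all $\mathbb R^p$-valued functions that are polynomials of degree less than $m$ on each $I_k$. This space contains $\mathbf G$.

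**Theorem 3.** *Suppose that (2) holds and the models are admissible. Then $\check g$ exists and is unique with probability tending to 1. For every $\epsilon>0$,*

$$
\|\check g-g_0\|_{L_2}=\mathcal O_p(r_n+n^\epsilon\sqrt p\,\eta^2).
$$

**Proof.** Use the rescaled monomials on each interval as the basis, ordered by interval. The proofs of Lemmas 1–4 and Propositions 1–2 use only the approximation bound, (1), and the boundedness and local support of a piecewise polynomial basis. They therefore apply to this space, and so does (8).

The objective now separates over the intervals. The proof of Proposition 2, applied to a single interval, gives $\mathcal E_k\le Cp\bar\eta^2$ for every $k$. By (8), $\|v\|_{L_2}\le C(\bar\eta+\sqrt p\,\bar\eta^2)$. We conclude as in Theorem 1. ∎

**Remark 3.** Let $b=1/5$. Theorem 3 shows that $\check g$ attains the rate $r_n$ for $a<3/5$ and is consistent for $a<16/25$. For $3/5<a<16/25$ there are thus admissible models in which $\tilde g$ diverges while $\check g$ is consistent, although $\check g$ has about $m$ times as many parameters.

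## 7. Technical proofs

We use three standard tools.

*Matrix Bernstein inequality* [14, Theorem 1.4]. Let $A_j$ be independent centered symmetric $d\times d$ matrices with $\|A_j\|_{\rm op}\le B$ and $\|\sum_j\mathsf EA_j^2\|_{\rm op}\le s^2$. Then

$$
\mathsf P\Big(\Big\|\sum_jA_j\Big\|_{\rm op}\ge x\Big)\le2d\exp\{-x^2/(2s^2+2Bx/3)\}.
$$

For $d\le n$, the norm of the sum is therefore $\prec s+B$.

*Rosenthal's inequality for counting processes* [15]. Let $M$ be a compensated counting process with intensity $\lambda$, let $H$ be bounded and predictable, and let $s\ge2$. Then

$$
\mathsf E\Big|\int H\,dM\Big|^s\le C_s\,\mathsf E\Big(\int H^2\lambda\,dt\Big)^{s/2}+C_s\,\mathsf E\int|H|^s\lambda\,dt .
$$

*Inverses of band matrices* (compare [4]). Let $H$ be a symmetric block matrix with eigenvalues in $[c/K,C/K]$ and with $H_{kl}=0$ for $|k-l|\ge m$. Then

$$
\|(H^{-1})_{kl}\|_{\rm op}\le C'Ke^{-c'|k-l|}. \tag{14}
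$$

Indeed, $H^{-1}=(K/C)\sum_{j\ge0}(I-KH/C)^j$, and the $(k,l)$ block of the $j$th term vanishes when $jm<|k-l|$.

**Proof of Lemma 1.** Part (i) is the Bernstein inequality with $B\le CK/n$ and $s^2\le CK/n$.

For (ii), divide each $I_k$ into $J$ equal parts, where $J$ is large and depends only on $m$. Apply Markov's inequality for derivatives of polynomials to $x^\top Q$, where the unit vector $x$ is the direction of $Q$ at a maximum of $|Q|$. It shows that $|Q|\ge\sup_{I_k}|Q|/2$ on one whole part. By (i), w.o.p. every part has $\bar N$-measure of order $1/K$. ∎

**Proof of Lemma 2.** The duality used here is familiar from $\ell_1$ subspace embeddings; see [2].

Put $\check X_j=Z_j(1,X_j^\top)^\top$. By Assumptions X and M,

$$
\mathsf E\{Z(\alpha+X^\top x)^2\}\asymp(\alpha+\mathsf EX^\top x)^2+|x|^2\asymp\alpha^2+|x|^2,
$$

where we used $|\mathsf EX|\le C$. Also $|\check X_j|^2\le Cp$.

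Let $\mathcal B$ be a fixed set of at least $n/4$ subjects other than $i$. By the Bernstein inequality, $\Gamma=n^{-1}\sum_{j\in\mathcal B}\check X_j\check X_j^\top$ has eigenvalues in $[c,C]$ w.o.p. Set

$$
\omega_j=\check X_j^\top\Gamma^{-1}(0,y^\top)^\top\quad(j\in\mathcal B),\qquad\omega_j=0\quad(j\notin\mathcal B).
$$

Then (4) and the two bounds on $\omega$ hold, and $\|y\|_t^*\le\max_j|\omega_j|$.

For (i), let $\mathcal B$ consist of all other subjects. Subject $i$ adds at most $Cp|y|^2/n$ to the quadratic form. For (ii), let $\mathcal B$ be the set in the statement and condition on it. Each $\omega_j$ is then the inner product of $y$ with a fixed vector of length at most $C\sqrt p$. ∎

**Proof of Lemma 3.** The matrix with blocks $H_{kl}=\int VB_kB_l\,d\nu$ satisfies the conditions of (14). Hence $\xi_i(t)=\int\mathcal K(t,s)U_i(s)\,dM_i(s)$, where

$$
\mathcal K(t,s)=\sum_{k,l}B_k(t)(H^{-1})_{kl}B_l(s),\qquad\|\mathcal K(t,s)\|_{\rm op}\le CKe^{-cK|t-s|}.
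$$

It follows that $\mathsf E\xi_i=0$ and, for unit $x$,

$$
|\xi_i(t)|\le C\sqrt p\,(1+Ke^{-cK|t-Y_i|}),\qquad\mathsf E\{x^\top\xi_i(t)\}^2\le CK. \tag{15}
$$

Since $K\sqrt p/n\le(K/n)^{1/2}$, the Bernstein inequality gives (5) at a fixed $t$. The supremum is controlled by the values at $m$ equally spaced points in each interval. Applying (5) to each coordinate bounds $|h|$.

To bound $U_j^\top h$ at $t=Y_i$, condition on subjects $i$ and $j$. Their own terms contribute at most $C\delta$, and (5) bounds the rest.

Finally, $\mathsf E\langle\xi_i,z\rangle^2=\langle z,z\rangle$ on $\mathbf G$. Thus $\mathsf E\langle h,h\rangle=\dim\mathbf G/n\asymp\delta$. By (15), $\langle\xi_i,\xi_i\rangle\le CpK$, so

$$
\mathrm{Var}\langle h,h\rangle\le Cn^{-3}(pK)^2+2n^{-2}\dim\mathbf G=o(\delta^2).
$$

Chebyshev's inequality and $\langle h,h\rangle\asymp\|h\|_{L_2}^2$ finish the proof. ∎

**Proof of Proposition 1.** Let $\bar w$, $\bar U$ and $\hat V$ be the sample means of $w_j$, $w_jU_j$ and $w_jU_jU_j^\top$. The definition of $h$ gives $n^{-1}\sum_i\int U_i^\top z\,dN_i=\int(Vh+\bar U)^\top z\,d\nu$. Hence $\dot l_p(g^*)[z]=J_1-J_2-J_3$, where

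$$
\begin{aligned}
J_1&=\int(Vh+\bar U)^\top z\,d(\nu-\bar N),\\
J_2&=\int\{(\hat V-V)h\}^\top z\,d\bar N,\\
J_3&=\int(\mathsf E_{g^*}U-\bar U-\hat Vh)^\top z\,d\bar N .
\end{aligned}
$$

*A preliminary bound.* At $t=Y_i$ we have $\bar w-1\prec n^{-1/2}$ and $|\bar U|\prec(p/n)^{1/2}$.

Split the subjects other than $i$ into two halves. The contribution of either half to $x^\top\bar U$ is $\prec n^{-1/2}$ for unit $x$. Subject $i$ contributes at most $Cp/n$ to $\|\bar U\|_t^*$. So Lemma 2 gives $\|\bar U\|_t^*\prec(p/n)^{1/2}$.

If $\alpha$ minimizes $\sum_jZ_j|U_j^\top x-\alpha|$, then $\bar w|\alpha|\le|\bar U^\top x|+C\|x\|_t\le C\|x\|_t$. Therefore, w.o.p.,

$$
\frac1n\sum_jw_j|U_j^\top x|\le C\|x\|_t\quad\text{for all }x\text{ and all }t\in\mathcal T. \tag{16}
$$

*The term $J_3$.* We have $U_j^\top(g^*-g_0)=U_j^\top h+\mathcal O(\rho)$. By Lemma 3, its exponential is $1+U_j^\top h+\mathcal O(\bar\eta)$. Multiplying by $w_j$ and averaging gives $\bar w+\bar U^\top h+\mathcal O(\bar\eta)=1+\mathcal O(\bar\eta)$. Thus

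$$
n\pi_j^{g^*}=w_j\{1+U_j^\top h+\mathcal O(\bar\eta)\}.
$$

This proves the first assertion. Together with (16), it gives the required bound for $J_3$.

*The term $J_2$.* It suffices to show that $\|(\hat V-V)h\|_t^*\prec\delta$ at $t=Y_i$. Put $A_j=w_jU_jU_j^\top-V$, so that $(\hat V-V)h=n^{-2}\sum_{j,l}A_j\xi_l$. For a fixed set $\mathcal A\not\ni i$, the Bernstein inequality gives

$$
\Big\|\frac1n\sum_{j\in\mathcal A}A_j\Big\|_{\rm op}\prec(p/n)^{1/2}. \tag{17}
$$

We divide the pairs $(j,l)$ into four groups.

(a) The pairs with $j=i$ contribute $A_ih/n$. By Lemma 3 its length is $\prec(p\delta)^{1/2}/n$, so its dual norm is $\prec\delta$.

(b) The pairs with $l=i\ne j$ contribute a vector of length at most $CK\sqrt p/n$ w.o.p. Its dual norm is at most $C\delta$.

(c) The pairs with $j=l\ne i$ contribute

$$
\frac1n\sum_{j\ne i}w_jU_j\frac{U_j^\top\xi_j}n-\frac1{n^2}V\sum_{j\ne i}\xi_j .
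$$

Since $|U_j^\top\xi_j|/n\le C\delta$, the first sum has dual norm at most $C\delta$ by (16). The second has length at most $CK\sqrt p/n$.

(d) Let $W$ be the contribution of the remaining pairs. We decouple by a random partition, a standard device [3]. Partition the subjects other than $i$ uniformly at random into sets $\mathcal B_1,\mathcal B_2,\mathcal B_3$ of fixed, nearly equal sizes. Then $W$ is a bounded multiple of the average over partitions of

$$
W'=\Big(\frac1n\sum_{j\in\mathcal B_1}A_j\Big)\Big(\frac1n\sum_{l\in\mathcal B_2}\xi_l\Big).
$$

Fix a partition. Conditioning on $\mathcal B_1$ and using (5) and (17), we get $x^\top W'\prec(pK)^{1/2}/n$ for unit $x$. As $W'$ is independent of $\mathcal B_3$, Lemma 2(ii) gives $\|W'\|_t^*\prec\delta$.

By Markov's inequality, for any $\epsilon'>0$ and $s>0$, the fraction of partitions with $\|W'\|_t^*>n^{\epsilon'}\delta$ is at most $n^{-s}$ w.o.p. On the event of Lemma 2(i), $\|W'\|_t^*\le n^C$ for every partition. Averaging gives $\|W\|_t^*\prec\delta$.

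*The term $J_1$.* Put $y_l=\int(Vh+\bar U)B_l\,d(\nu-\bar N)$. We claim that $|y_l|\prec\sqrt p/n$.

For the part involving $Vh$, apply Lemma 1(i) to $VB_kB_l$. The coefficients of $h$ are $\prec\delta^{1/2}$ by (1). This part is therefore $\prec K^{-1}(K/n)^{1/2}\delta^{1/2}=\sqrt p/n$.

For the part involving $\bar U$, write $d(\bar N-\nu)=n^{-1}\sum_idM_i+(\bar w-1)\,d\nu$. At each fixed $t$, the variable $\bar w-1$ and each coordinate of $\bar U$ are means of bounded centered i.i.d. variables. Their $L_s(\mathsf P)$ norms are at most $C_sn^{-1/2}$.

Now apply Rosenthal's inequality to $\sum_iM_i$, whose intensity is at most $Cn$, and Minkowski's and Hölder's inequalities to the $d\nu$ integral. Each coordinate of $\int\bar UB_l\,d(\bar N-\nu)$ has $L_s(\mathsf P)$ norm at most $C_sn^{-1}K^{-1/2}$ for every $s\ge2$. The claim follows.

By Lemma 1(ii), the matrix $\hat H_{kl}=\int B_kB_l\,d\bar N$ satisfies the conditions of (14) w.o.p. Define $y(t)=\sum_{k,l}B_k(t)(\hat H^{-1})_{kl}\,y_l$. Then $J_1=\int y^\top z\,d\bar N$ for all $z\in\mathbf G$, and $\sup_t|y(t)|\prec K\sqrt p/n$. Lemma 2(i) gives $\|y(t)\|_t^*\prec\delta$ on $\mathcal T$. ∎

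**Proof of Lemma 4.** For all real $u$,

$$
|u|+|e^u-1|\le C\{\phi(u)^{1/2}+\phi(u)\}. \tag{18}
$$

Since $n\pi_j^{g^*}\asymp Z_j$, we have $\|x\|_t\le C\,\mathsf E_{g^*}|u|\le C(D^{1/2}+D)$.

Let $y$ be a unit vector. By (4) and direct differentiation,

$$
y^\top x=\frac1n\sum_j\omega_jZ_ju_j,\qquad y^\top\nabla D_t(x)=\mathsf E_{g^*}\{(e^u-1)X^\top y\}.
$$

By Lemma 2(i), both $\omega_j$ and $X_j^\top y$ are at most $C\sqrt p$ in absolute value and have bounded mean square on the risk set. Insert (18). The Cauchy–Schwarz inequality bounds the $\phi^{1/2}$ part by $CD^{1/2}$, and the uniform bound controls the $\phi$ part by $C\sqrt p\,D$. ∎

**Proof of Proposition 2.** Since $\bar\eta\to0$, Lemma 4 implies

$$
C_1\bar\eta\|x\|_t\le\tfrac12D_t(x)+C\bar\eta^2. \tag{19}
$$

By (6) and Proposition 1, for all $z\in\mathbf G$,

$$
l_p(g^*+z)-l_p(g^*)\le\int_{\{z\ne0\}}\Big\{C\bar\eta^2-\tfrac12D_t(z(t))\Big\}\,d\bar N .
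$$

By Lemmas 1(ii) and 4, the right side tends to $-\infty$ as $\|z\|_{L_2}\to\infty$. So a maximizer exists.

The Hessian of $D_t$ is a covariance matrix of the covariates at risk, with positive weights. It is positive definite because $\|\cdot\|_t$ is a norm. By Lemma 1(ii), no nonzero $z\in\mathbf G$ vanishes on $\mathcal T$. Hence $l_p$ is strictly concave and the maximizer is unique.

At $z=v$ the left side above is nonnegative, which gives the stated bound. ∎

**Proof of Proposition 3.** We compare the sum of the $\mathcal E_k$ over a window with the terms at its boundary, in the manner of energy proofs of Saint-Venant's principle [13].

Fix $k_0$ and put $S_j=\sum_{|k-k_0|\le jm}\mathcal E_k$, where $k$ ranges over $1,\dots,K$. Call $I_k$ *inner* if $|k-k_0|\le jm$, and *outer* if $jm<|k-k_0|\le(j+1)m$.

Let $z\in\mathbf G$ keep those terms of the B-spline expansion of $v$ whose basis function does not vanish on all inner intervals. Then $z=v$ on the inner intervals, and $z=0$ beyond the outer ones. By (1), $\sup_{I_k}|z|\le C\sup_{I_k}|v|$ on the outer intervals.

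The score equation, (6) and Proposition 1 give

$$
\int\nabla D_t(v)^\top z\,d\bar N=\dot l_p(g^*)[z]\le C_1\bar\eta\int\|z\|_t\,d\bar N .
$$

Multiply by $pK$ and put $\kappa=1+p\bar\eta^2$. On the inner intervals, use (19) and the convexity inequality $\nabla D_t(v)^\top v\ge D_t(v)$. By (7) and $\|z\|_t\le C|z|$, an outer interval contributes to the two sides at most

$$
C(1+\mathcal E_k)^2+C\sqrt p\,\bar\eta(1+\mathcal E_k)\le C(\kappa+\mathcal E_k^2)
$$

in absolute value. There are at most $2m$ outer intervals. Therefore, for all $j\ge0$,

$$
S_j\le C_2\kappa(j+1)+C_2(S_{j+1}-S_j)^2 .
$$

Let $j$ be the first index with $S_{j+1}-S_j\le C_2\kappa$. It exists because $S_j$ is eventually constant. All earlier increments exceed $C_2\kappa$, so

$$
S_0+C_2\kappa j\le S_j\le C_2\kappa(j+1)+C_2^3\kappa^2 .
$$

Hence $\mathcal E_{k_0}=S_0\le C\kappa^2$. ∎

**Proof of Lemma 5.** Put $s_k=K\int_{I_k}|Pz|\,d\bar N$. On $I_k$, the matrix $zf^\top-fz^\top$ is a polynomial of degree at most $2m-2$. Its Frobenius norm is $\sqrt2\,|f||Pz|$. By Lemma 1(ii), this norm is at most $Cf_ks_k$ throughout $I_k$.

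Consider the linear map $z\mapsto(zf^\top-fz^\top)/f_k$ on the $\mathbb R^m$-valued polynomials of degree less than $m$ on $I_k$. We claim that its kernel is $\mathbb Rf$. An element of the kernel has the form $z=\alpha(t)f$ with a scalar function $\alpha$. The components of $f$ span all polynomials of degree less than $m$. So both $\alpha(t)$ and $t^{m-1}\alpha(t)$ are such polynomials, and $\alpha$ is constant.

After rescaling the interval, at most $3^{m-1}m$ different maps occur, because $f_{l+1}/f_l\in\{1/2,1,2\}$. Equivalence of norms in finite dimensions thus gives numbers $\chi_k$ with

$$
\sup_{I_k}|z-\chi_kf|\le Cs_k, \tag{20}
$$

where $C$ does not depend on $k$, $L$ or $n$.

Both $z$ and $f$ are continuous at the knots, and $|f|\ge c$. Hence $|\chi_{k+1}-\chi_k|\le C(s_k+s_{k+1})$. Every interval is within $L$ steps of a peak, so

$$
\sum_k|\chi_k|\le CL\sum_{\rm peaks}|\chi_k|+CL\sum_ks_k .
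$$

On a peak $|f|\asymp L$, and (20) gives $L|\chi_k|\le CK\int_{I_k}|z|\,dt+Cs_k$. Using (20) once more,

$$
\int\frac{|f^\top z|}{|f|^2}\,d\bar N\le\frac CK\sum_k(|\chi_k|+s_k)\le C\int_{\rm peaks}|z|\,dt+CL\int|Pz|\,d\bar N .
$$

The peaks have total length at most $1/L$, so the Cauchy–Schwarz inequality completes the proof. ∎
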